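# On the Domains of the Selection Theorem for G-Convex Spaces

Claude

*Autonomous unpublished manuscript*

## 0. INTRODUCTION

Let $X$ be a topological space, $Y$ a space with some kind of convexity, and $F\colon X\multimap Y$ a multimap with convex values such that $X=\bigcup_{y\in Y}\operatorname{Int}F^-(y)$. The *selection problem* asks for

(SP) a continuous $f\colon X\to Y$ such that $f(x)\in F(x)$ for all $x\in X$.

It is solvable for every paracompact $X$ when $Y$ is a topological vector space, by the argument of Browder [3], and when $Y$ is an $H$-space, by a theorem of Horvath [8]. Lin and Park [10, Theorem 1] solved it for the wider class of $G$-convex spaces, with $X$ compact. Their proof uses a single one of the singular simplexes supplied by the $G$-convex structure. A noncompact domain may need infinitely many, and the axioms do not say that they fit together. This suggests two questions.

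(Q1) For which spaces $X$ is (SP) solvable in all $G$-convex spaces?

(Q2) Which conditions on the polytopes $\Gamma_A$ enlarge this class of domains, and by how much?

We show that the answer to (Q1) is the class of superparacompact spaces of Pasynkov. In particular, the theorem of Lin and Park characterizes compactness among connected Hausdorff spaces.

This is the case $k=0$ of a scale of characterizations, $0\le k\le\infty$, which addresses (Q2). Suppose that $\pi_n(\Gamma_A)$ is finite whenever $n<k$ and $A$ has $n+1$ points. We determine exactly the domains on which (SP) is solvable for all such structures (Theorem 2). For $k=\infty$ they are the paracompact spaces. Thus Horvath's contractibility assumption can be replaced, in a $G$-convex space, by the finiteness of one homotopy group of each polytope. For finite $k$, a noncompact convex subset of a normed space is such a domain if and only if its dimension is at most $k$ (Corollary 4).

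We also show that "finite" cannot be replaced by "cyclic." Problem (SP) can fail for $X=\mathbb R^2$ even if $Y$ is a cube, points are $G$-convex, and each polytope is compact with the homotopy type of a point or a circle (Theorem 3). For polytopes that are contractible or of type $K(G,n)$, with $G$ abelian, the exact condition for solvability on all paracompact domains is that $G$ be algebraically compact over its endomorphism ring (Theorem 4).

## 1. PRELIMINARIES

All spaces are Hausdorff, and multimaps have nonempty values. The *fibers* of $F\colon X\multimap Y$ are the sets $F^-(y)=\{x: y\in F(x)\}$. We write $\langle D\rangle$ for the family of nonempty finite subsets of $D$. Standard facts on CW complexes are used freely; see [7].

A *complex* $K$ is a family of nonempty finite sets that is closed under taking nonempty subsets. Thus $\langle D\rangle$ is a complex. The polyhedron $|K|$ has the weak topology and is paracompact. We write $\Delta_\sigma$ for the closed simplex spanned by $\sigma\in K$, and $\operatorname{supp}t$ for the smallest $\sigma$ with $t\in\Delta_\sigma$.

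A *$G$-convex space* $(Y,\Gamma)$ [10, 14] is a space $Y$ with a multimap $\Gamma\colon\langle Y\rangle\multimap Y$ such that, for each $A\in\langle Y\rangle$, some continuous $\phi_A\colon\Delta_A\to Y$ satisfies $\phi_A(\Delta_J)\subset\Gamma_J$ for all $J\in\langle A\rangle$. We call the sets $\Gamma_A$ *polytopes*. A set $C\subset Y$ is *$G$-convex* if $\Gamma_A\subset C$ for all $A\in\langle C\rangle$. Replacing $\Gamma_A$ by $\bigcup_{J\subset A}\Gamma_J$ does not change the $G$-convex sets. So we always assume that $J\subset A$ implies $\Gamma_J\subset\Gamma_A$.

Our starting point is the following.

**THEOREM 0** [10, Theorem 1]. *Let $X$ be compact and $(Y,\Gamma)$ a $G$-convex space. If $F\colon X\multimap Y$ has $G$-convex values and $X=\bigcup_{y\in Y}\operatorname{Int}F^-(y)$, then $F$ has a continuous selection.*

We call $F$ a *Browder map* if it has $G$-convex values and open fibers. We call it a *$\Phi$-map* if $X$ has an open cover $\{U_y\}_{y\in Y}$ such that

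$$x\in\bigcap_{y\in A}U_y\quad\text{implies}\quad\Gamma_A\subset F(x)\qquad(A\in\langle Y\rangle).\tag{1}$$

Browder maps satisfy the conditions on $F$ in Theorem 0, and maps satisfying those conditions are $\Phi$-maps.

Let $0\le k\le\infty$. We say that $(Y,\Gamma)$ is *$k$-finite* if $\pi_n(\Gamma_A,y)$ is finite whenever $0\le n<k$, $A$ has exactly $n+1$ points, and $y\in\Gamma_A$. Here $\pi_0$ is the set of path components. Every $G$-convex space is $0$-finite. A space whose points are $G$-convex is $1$-finite. An $H$-space, in which all polytopes are contractible, is $\infty$-finite.

For finite $k$, two $k$-simplexes of a complex are *adjacent* if their union is a $(k+1)$-simplex of the complex. The components of the resulting graph are the *$k$-components*. All $k$-faces of a simplex lie in one $k$-component. Hence each simplex of dimension at least $k$ determines a $k$-component, and its faces of dimension at least $k$ determine the same one. There are no $\infty$-components.

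We say that $X$ is *$k$-superparacompact* if every open cover of $X$ has a locally finite open refinement whose nerve has only finite $k$-components. For $k=0$ this is Pasynkov's *superparacompactness* (see [4]), and for $k=\infty$ it is paracompactness. Compact spaces are $k$-superparacompact. So are paracompact spaces with $\dim X\le k$, since their open covers have locally finite open refinements with nerves of dimension at most $k$. More concrete descriptions are given in Section 5.

Let $\{P_\sigma\}_{\sigma\in K}$ be subsets of a space, with $P_\tau\subset P_\sigma$ for $\tau\subset\sigma$. A continuous map $g$ on a subcomplex is *carried* if $g(\Delta_\sigma)\subset P_\sigma$ for each simplex $\sigma$ of that subcomplex. For example, $\phi_A$ is carried by $\Gamma$. The next lemma is standard.

**LEMMA 1.** *Let $g$ be a carried map on $|K|$ and $L$ a subcomplex of $K$. If $h$ is homotopic to the restriction of $g$ to $|L|$ through carried maps, then $h$ extends to a carried map on $|K|$.*

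*Proof.* Extend the homotopy over the simplexes $\sigma\notin L$ in order of dimension, using a retraction of $\Delta_\sigma\times[0,1]$ onto $(\Delta_\sigma\times\{0\})\cup(\partial\Delta_\sigma\times[0,1])$. The latter set is already mapped into $P_\sigma$. ∎

In Section 5 we also need the following.

**KLEE'S THEOREM** [9]. *A noncompact convex subset of a metrizable locally convex space has a relatively closed subset homeomorphic to $[0,\infty)$.*

## 2. A SELECTION THEOREM FOR NONCOMPACT DOMAINS

We first make the maps $\phi_A$ agree on faces of low dimension.

**LEMMA 2.** *If $(Y,\Gamma)$ is $k$-finite, $0\le k\le\infty$, then the maps $\phi_A$ can be chosen so that $\phi_A=\phi_J$ on $\Delta_J$ whenever $J\subset A$ and $J$ has at most $k$ points.*

*Proof.* Let $\Sigma$ be the complex of all $J\in\langle Y\rangle$ with at most $k$ points. Consider pairs $(L,g)$, where $L$ is a subcomplex of $\Sigma$ and $g\colon|L|\to Y$. Call a pair *good* if, for every $A\in\langle Y\rangle$, the restriction of $g$ to $|L|\cap\Delta_A$ extends to a carried map on $\Delta_A$.

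The empty pair is good because $Y$ is $G$-convex. The union of a chain of good pairs is good because each $\Delta_A$ has finitely many faces. So there is a maximal good pair $(L,g)$.

Suppose that $L\ne\Sigma$. Take a minimal $B\in\Sigma\setminus L$, and let it have $n+1$ points. Then $n<k$ and $|L|\cap\Delta_B=\partial\Delta_B$. By goodness, the restriction of $g$ to $\partial\Delta_B$ has continuous extensions $\Delta_B\to\Gamma_B$. Their homotopy classes relative to $\partial\Delta_B$ correspond bijectively to $\pi_n(\Gamma_B,y)$ for a suitable $y$. So there are finitely many classes, with representatives $u_1,\dots,u_r$.

By maximality, for each $j$ there is $A_j\in\langle Y\rangle$ on which the pair $(L\cup\{B\},g\cup u_j)$ fails the extension condition. Put $A=B\cup A_1\cup\dots\cup A_r$, and let $h$ be a carried map on $\Delta_A$ that agrees with $g$ on $|L|\cap\Delta_A$. For some $j$, the restriction of $h$ to $\Delta_B$ is homotopic to $u_j$ in $\Gamma_B$ relative to $\partial\Delta_B$. Combine this homotopy with the constant homotopy on $|L|\cap\Delta_A$. Lemma 1 then gives a carried map on $\Delta_A$ that agrees with $g\cup u_j$. Its restriction to $\Delta_{A_j}$ contradicts the choice of $A_j$.

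Hence $L=\Sigma$. For each $A$, take as $\phi_A$ a carried extension of the restriction of $g$ to $|\Sigma|\cap\Delta_A$. ∎

**THEOREM 1.** *Let $0\le k\le\infty$, let $X$ be $k$-superparacompact, and let $(Y,\Gamma)$ be a $k$-finite $G$-convex space. Then every $\Phi$-map $F\colon X\multimap Y$ has a continuous selection.*

*Proof.* Choose the $\phi_A$ as in Lemma 2 and $\{U_y\}$ as in (1). Take a locally finite open cover $\{V_i\}$, with $V_i\subset U_{y(i)}$, whose nerve $K$ has only finite $k$-components. A partition of unity subordinate to $\{V_i\}$ gives a continuous $\lambda\colon X\to|K|$ such that $x\in V_i$ for all $i\in\operatorname{supp}\lambda(x)$. Let $\hat y\colon|K|\to|\langle Y\rangle|$ be the simplicial map given by $i\mapsto y(i)$.

If $\sigma\in K$ has at most $k$ vertices, put $A(\sigma)=y(\sigma)$. Otherwise let $A(\sigma)$ be the image under $y$ of the set of all vertices occurring in the $k$-component determined by $\sigma$. In both cases $A(\sigma)$ is finite and contains $y(\sigma)$. Define

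$$g=\phi_{A(\sigma)}\circ\hat y\qquad\text{on }\Delta_\sigma.$$

These definitions agree on a face $\tau\subset\sigma$. Indeed, if $\tau$ has more than $k$ vertices, then $A(\tau)=A(\sigma)$. If not, then $\phi_{A(\sigma)}=\phi_{y(\tau)}$ on $\Delta_{y(\tau)}$ by Lemma 2.

So $g\colon|K|\to Y$ is continuous, and $g(\Delta_\sigma)\subset\Gamma_{y(\sigma)}$ for all $\sigma$. By (1), $g\circ\lambda$ is a selection of $F$. ∎

*Remarks.* 1. The case $k=0$ contains Theorem 0. The case $k=\infty$ contains Horvath's theorem [8, Theorem 3.2].

2. In the convexities of Bielawski [2] and Saveliev [15], the simplexes belong to one compatible system by definition; see also Llinares [11]. Lemma 2 derives such compatibility from the finiteness assumption.

3. The idea of Lemma 2 comes from the compactness argument that rules out phantom maps into spaces with finite homotopy groups; see [12].

## 3. CHARACTERIZATION OF THE DOMAINS

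The next lemma builds a $G$-convex space from any mapping problem that can be solved on all finite subcomplexes.

**LEMMA 3.** *Let $K$ be a complex, $E$ a subspace of a contractible space $Y$, and $s\colon E\to K$ a function. Put $E_\sigma=\{y\in E:s(y)\subset\sigma\}$ for $\sigma\in K$, and $s(A)=\bigcup_{y\in A}s(y)$ for $A\in\langle E\rangle$. Suppose that every finite subcomplex of $K$ admits a map carried by $\{E_\sigma\}$. Define*

$$\Gamma_A=\begin{cases}E_{s(A)}&\text{if }A\subset E\text{ and }s(A)\in K,\\ Y&\text{otherwise.}\end{cases}$$

*If all $E_\sigma$ are path connected, modify this by putting $\Gamma_{\{y\}}=\{y\}$ for all $y\in Y$. Then:*

(i) *$(Y,\Gamma)$ is a $G$-convex space, and $\Gamma_A$ is the smallest $G$-convex set containing $A$.*

(ii) *If $\{U_v\}$ is an open cover of a space $X$, indexed by the vertices of $K$ and with nerve contained in $K$, then*

$$F(x)=\{y\in E: x\in U_v\text{ for all }v\in s(y)\}$$

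*defines a Browder map $F\colon X\multimap Y$.*

(iii) *The map $x\mapsto E_{\operatorname{supp}x}$ is a Browder map on $|K|$, and its continuous selections are exactly the maps on $|K|$ carried by $\{E_\sigma\}$.*

*Proof.* (i) Consider first the unmodified $\Gamma$. Given $A$, let $L$ be the complex of all $J\in\langle A\cap E\rangle$ with $s(J)\in K$. Choose a vertex $v(y)\in s(y)$ for each $y\in A\cap E$. This defines a simplicial map from $L$ onto a finite subcomplex of $K$. Compose it with a carried map on that subcomplex. The result sends $\Delta_J$ into $E_{v(J)}\subset\Gamma_J$ for each $J\in L$. Since $Y$ is contractible, it extends to $\phi_A\colon\Delta_A\to Y$. The faces outside $L$ impose no condition.

Now suppose that all $E_\sigma$ are path connected. For each $y\in A$, join the value of $\phi_A$ at the vertex $y$ to the point $y$ by a path in the unmodified $\Gamma_{\{y\}}$. Lemma 1 gives a carried map that sends each vertex $y$ to $y$, as the modified $\Gamma$ requires.

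In either case $\Gamma_A$ contains $A$ and is $G$-convex, which proves the last assertion of (i).

(ii) Each $E_{\{v\}}$ is nonempty, so $F(x)\ne\emptyset$. If $A\in\langle F(x)\rangle$, then $s(A)$ belongs to the nerve, and $\Gamma_A\subset E_{s(A)}\subset F(x)$. Each fiber is empty or a finite intersection of sets $U_v$.

(iii) Apply (ii) to the open stars of the vertices. ∎

We now prove the converse of Theorem 1. For $k=0$, "$(k-1)$-connected" means nonempty. For $k=\infty$ it means weakly contractible.

**THEOREM 2.** *For a space $X$ and $0\le k\le\infty$, the following are equivalent:*

(a) *$X$ is $k$-superparacompact.*

(b) *Every $\Phi$-map from $X$ into a $k$-finite $G$-convex space has a continuous selection.*

(c) *Every Browder map from $X$ into a $G$-convex space $(Y,\Gamma)$ has a continuous selection, provided that $Y$ is a Tychonoff cube, all polytopes are $(k-1)$-connected, and, if $k\ge1$, all points are $G$-convex.*

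*Proof.* Theorem 1 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. Assume (c), and let $\{U_i\}_{i\in I}$ be an open cover of $X$.

Take the disjoint union of the *sheets* $\Delta_A\times\{A\}$, $A\in\langle I\rangle$. Identify $(t,A)$ with $(t,B)$ whenever $t\in\Delta_A\cap\Delta_B$ and $\operatorname{supp}t$ has at most $k$ points. The quotient $E$ is a CW complex whose closed cells are simplexes. A cell of dimension at least $k$ lies in exactly one sheet. Embed $E$ in a Tychonoff cube $Y$, and put

$$K=\langle I\rangle,\qquad s(t,A)=\operatorname{supp}t.$$

The map $t\mapsto(t,A)$ is carried on $\Delta_A$, so Lemma 3 applies. The $(k-1)$-skeleton of the subcomplex $E_J$ lies in the simplex $\Delta_J\times\{J\}\subset E_J$. By cellular approximation, $E_J$ is $(k-1)$-connected. Thus $(Y,\Gamma)$ is as in (c), and the map of Lemma 3(ii) has a continuous selection $f\colon X\to E$. This means that

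$$x\in U_i\qquad\text{for all }i\in s(f(x)).\tag{2}$$

Let $N$ be the barycentric subdivision of $E$. Its vertices are the cells of $E$, its simplexes are the finite chains of cells, and $|N|=E$. For finite $k$, a $k$-simplex of $N$ is a chain whose largest cell has dimension at least $k$. It therefore lies in exactly one sheet. Adjacent $k$-simplexes lie in the same sheet. Hence all $k$-components of $N$ are finite.

Since $E$ is paracompact, it has a locally finite open cover $\{W_c\}$, indexed by the cells, such that $W_c$ lies in the open star of the vertex $c$ of $N$. The sets $V_c=f^{-1}(W_c)$ form a locally finite open cover of $X$. Its nerve is a subcomplex of $N$, and so has only finite $k$-components.

Finally, let $i\in I$ be a vertex of the cell $c$. If $x\in V_c$, then the open cell containing $f(x)$ has $c$ as a face. So $i\in s(f(x))$, and $x\in U_i$ by (2). Thus $\{V_c\}$ refines $\{U_i\}$, which proves (a). ∎

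The cases $k=0$ and $k=1$ give the following.

**COROLLARY 1.** *The conclusion of Theorem 0 holds on a space $X$, for all $(Y,\Gamma)$ and $F$ as in that theorem, if and only if $X$ is superparacompact. In that case every closed connected subset of $X$ is compact.*

*Proof.* Only the last assertion needs proof. Let $Z$ be closed and connected. Given a cover of $Z$ by open subsets of $X$, add $X\setminus Z$ and take an open refinement whose nerve has finite components. The members that meet $Z$ belong to one component, so there are finitely many of them. ∎

**COROLLARY 2.** *The conclusion of Theorem 0 holds on a space $X$, for all $(Y,\Gamma)$ with $G$-convex points and all $F$ as in that theorem, if and only if $X$ is $1$-superparacompact.*

Theorem 2 also has an equilibrium form, to be compared with [10, Corollary 2].

**COROLLARY 3.** *A space $X$ is $k$-superparacompact if and only if the following holds. Let $(Y,\Gamma)$ be $k$-finite, and let $\psi\colon X\times Y\to\overline{\mathbb R}$ be such that*

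(i) *$\{y:\psi(x,y)<0\}$ is $G$-convex for every $x$;*

(ii) *$\{x:\psi(x,y)<0\}$ is open for every $y$; and*

(iii) *for every continuous $f\colon X\to Y$, some $x$ satisfies $\psi(x,f(x))\ge0$.*

*Then some $\hat x\in X$ satisfies $\psi(\hat x,y)\ge0$ for all $y\in Y$.*

*Proof.* If no $\hat x$ exists, then $x\mapsto\{y:\psi(x,y)<0\}$ is a Browder map, and by (iii) it has no continuous selection. Conversely, given a Browder map with no continuous selection, let $\psi=-1$ on its graph and $\psi=0$ elsewhere. Then (i)–(iii) hold and no $\hat x$ exists. Now apply Theorem 2. ∎

*Remark.* For linear convexity, selection properties of this kind characterize paracompactness. This goes back to Michael; see Gutev [6] for maps with open graph. The smaller classes in Theorem 2 arise because the simplexes $\phi_A$ need not be compatible.

## 4. POLYTOPES WITH AN INFINITE HOMOTOPY GROUP

The polytopes constructed in Theorem 2 are in general infinite complexes. We now show that finite complexes can already obstruct selections. The obstruction is the system

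$$m_n=3m_{n+1}+1\qquad(n=0,1,\dots).\tag{3}$$

Every finite part of (3) has an integer solution, obtained by working backward. The whole system has none, since the odd integer $2m_0+1=3^n(2m_n+1)$ would be divisible by every power of $3$. This is the familiar example of a nonzero $\lim^1$; see [12].

A *$k$-gallery* is a locally finite complex consisting of $(k+1)$-simplexes $\tau_0,\tau_1,\dots$ and their faces, with distinct $k$-simplexes $\sigma_0,\sigma_1,\dots$ such that $\sigma_m\subset\tau_n$ if and only if $m\in\{n,n+1\}$.

**LEMMA 4.** *A locally finite complex with an infinite $k$-component contains a $k$-gallery. This applies to every triangulation of a connected noncompact manifold of dimension greater than $k$, with or without boundary.*

*Proof.* By König's lemma, the adjacency graph contains a geodesic ray $\sigma_0,\sigma_1,\dots$. Put $\tau_n=\sigma_n\cup\sigma_{n+1}$. If $\sigma_m\subset\tau_n$, then $\sigma_m$ is at distance at most $1$ from both $\sigma_n$ and $\sigma_{n+1}$. Hence $m\in\{n,n+1\}$.

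In a triangulated connected $d$-manifold, every simplex lies in a $d$-simplex. Any two $d$-simplexes are joined by a chain in which neighbors share a $(d-1)$-face. For $d>k$ there is therefore only one $k$-component, and it is infinite if the manifold is not compact. ∎

**THEOREM 3.** *Let $1\le k<\infty$, and let $X$ contain a closed copy of the polyhedron of a $k$-gallery; for example, let $X=\mathbb R^{k+1}$. Then there are a $G$-convex structure $\Gamma$ on $Y=[0,1]^{2k+3}$ and a compact-valued Browder map $F\colon X\multimap Y$ such that*

(i) *points are $G$-convex, and $\Gamma_A$ is the smallest $G$-convex set containing $A$;*

(ii) *each $\Gamma_A$ is homeomorphic to a finite CW complex that is contractible or homotopy equivalent to $S^k$; and*

(iii) *$F$ has no continuous selection.*

*Proof.* Let $K$ be the gallery. Orient $\sigma_0,\tau_0,\sigma_1,\tau_1,\dots$ in turn so that $\sigma_n$ has coefficient $1$ and $\sigma_{n+1}$ has coefficient $-1$ in $\partial\tau_n$.

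Start with the $k$-skeleton of $|K|$, and attach an oriented $k$-sphere $S_n$ at a vertex of each $\sigma_n$. The space $W_n=\partial\Delta_{\tau_n}\cup S_n\cup S_{n+1}$ is homotopy equivalent to a wedge of three $k$-spheres. Choose the equivalence so that the classes $\alpha,\beta,\gamma\in\pi_k(W_n)$ of the three spheres are homologous to $\partial\tau_n,S_n,S_{n+1}$, respectively. Attach two $(k+1)$-cells to $W_n$ along $\alpha\beta$ and $\gamma\beta^{-3}$.

The resulting CW complex $E$ is countable, locally finite, and of dimension $k+1$. It embeds in $Y$ by the Menger–Nöbeling theorem. Let $s$ take the value $\rho$ on each open simplex $\rho$ of the $k$-skeleton, the value $\sigma_n$ on the open $k$-cell of $S_n$, and the value $\tau_n$ on the two open cells attached to $W_n$.

Then $E_{\sigma_n}=\Delta_{\sigma_n}\vee S_n$, and $E_\rho=\Delta_\rho$ for every other $\rho$ of dimension at most $k$. Moreover, $E_{\tau_n}\simeq S^k$. For $k=1$, this holds because the complex of the presentation $\langle\alpha,\beta,\gamma\mid\alpha\beta,\gamma\beta^{-3}\rangle$ collapses to the circle $\beta$. For $k\ge2$, the space is simply connected and has the homology of $S^k$. In both cases $H_k(E_{\tau_n})$ is generated by $[S_n]$, and

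$$[\partial\tau_n]=-[S_n],\qquad[S_{n+1}]=3[S_n].$$

Let $g$ be a carried map on the $k$-skeleton of $K$. It is cellular, and its chain map $g_\#$ commutes with the boundary. Induction on dimension gives $g_\#\rho=\rho$ for each simplex $\rho$ other than the $\sigma_n$, and

$$g_\#\sigma_n=\sigma_n+m_nS_n\qquad\text{for some }m_n\in\mathbb Z.$$

Every sequence $(m_n)$ arises in this way: alter the inclusion inside $\Delta_{\sigma_n}$ by $m_n$ times the class of $S_n$. The class of $g_\#\partial\tau_n$ in $H_k(E_{\tau_n})$ is

$$(-1+m_n-3m_{n+1})[S_n].$$

Since $E_{\tau_n}\simeq S^k$, the map $g$ has a carried extension over $\Delta_{\tau_n}$ if and only if the $n$th equation of (3) holds. So every finite subcomplex of $K$ admits a carried map, while $K$ does not.

Lemma 3 now gives $\Gamma$ satisfying (i) and (ii), and a compact-valued Browder map $F$ on $|K|$ with no continuous selection. Put $F(x)=Y$ for $x\in X\setminus|K|$. The fibers remain open because $|K|$ is closed in $X$. ∎

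*Remark.* Further selection theorems for $G$-convex ranges appear in [5, 13, 16]. By Theorem 3, any extension of Theorem 0 to paracompact domains needs an additional hypothesis, even when the domain is the plane. By Horvath's theorem, no $H$-space structure on this cube makes all its $G$-convex sets $H$-convex.

Next we fix the homotopy type of the polytopes. Let $P$ be a connected CW complex that is *simple*, meaning that $\pi_1(P)$ acts trivially on $\pi_n(P)$ for all $n\ge1$. Consider the statement

(S$_P$) every $\Phi$-map from a paracompact space into a $G$-convex space, each of whose polytopes is contractible or homotopy equivalent to $P$, has a continuous selection.

A module is *algebraically compact* if a system of linear equations in it is solvable whenever all finite subsystems are. There may be any number of equations and unknowns, but each equation has finitely many terms.

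**LEMMA 5.** *Let $n\ge1$, and consider a system*

$$\sum_{j\in J_i}\pm\, r_{ij}(\xi_j)=a_i\qquad(i\in I)\tag{4}$$

*in $\pi_n(P)$, where each $J_i$ is finite and each $r_{ij}$ is induced by a self-map of $P$. If* (S$_P$) *holds and all finite subsystems of* (4) *are solvable, then* (4) *is solvable.*

*Proof.* Take an oriented $n$-sphere $S_j$ for each unknown and an oriented $n$-sphere $L_i$ for each equation. Let $Q_i$ be an $(n+1)$-sphere with finitely many holes, whose boundary spheres are identified with $L_i$ and the $S_j$, $j\in J_i$. Make the identifications so that $\partial Q_i=\sum_{j\in J_i}\pm S_j-L_i$, with the signs of (4). Triangulate the union of all these pieces so that each is a subcomplex, and call the complex $K$.

For each $j$, let $P_j$ be a copy of $P$. Let $M_i\simeq P$ be the mapping cylinder of a map $\bigsqcup_{j\in J_i}P_j\to P$ inducing the $r_{ij}$, and let $Z$ be the CW complex obtained by joining the $M_i$ along the $P_j$. Choose $w_i\colon L_i\to M_i$ representing $a_i$.

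The space $Q_i$ is obtained from its boundary by adding arcs and one $(n+1)$-cell. Since $P$ is simple, it follows that $w_i$ and given maps $S_j\to P_j$ of classes $\xi_j$ extend to a map $Q_i\to M_i$ if and only if the $i$th equation holds.

Let $E\subset|K|\times Z$ be the union of the sets $S_j\times P_j$, the graphs of the $w_i$, and the sets $(Q_i\setminus\partial Q_i)\times M_i$. Put $s(x,z)=\operatorname{supp}x$, and embed $E$ in a Tychonoff cube. If $\sigma$ lies in $S_j$, then $E_\sigma=\Delta_\sigma\times P_j$. If $\sigma$ lies in $L_i$, then $E_\sigma$ is homeomorphic to $\Delta_\sigma$. Otherwise, moving $x$ linearly to the barycenter of $\sigma$ deforms $E_\sigma$ onto a copy of some $M_i$. So each $E_\sigma$ is contractible or homotopy equivalent to $P$.

A solution of a finite subsystem gives a map into $Z$ on the corresponding pieces of $K$, and the graph of this map is carried. Thus Lemma 3 applies. By (S$_P$) and Lemma 3(iii), there is a carried map $(g_1,g_2)\colon|K|\to E$.

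We have $g_2(S_j)\subset P_j$ and $g_2(Q_i)\subset M_i$. On $L_i$ we have $g_2=w_i\circ g_1\simeq w_i$, because $g_1$ maps each simplex into itself. Hence the classes of the maps $g_2\colon S_j\to P_j$ solve (4). ∎

**THEOREM 4.** *Let $P$ be a connected simple CW complex.*

(a) *If all homotopy groups of $P$ are finitely generated, then* (S$_P$) *holds if and only if they are all finite.*

(b) *If $P=K(G,n)$ with $G$ abelian and $n\ge1$, then* (S$_P$) *holds if and only if $G$ is algebraically compact as a module over $\operatorname{End}(G)$.*

*Proof.* (a) Sufficiency is Theorem 1 with $k=\infty$. If $\pi_n(P)$ is infinite, choose a homomorphism $\chi\colon\pi_n(P)\to\mathbb Z$ and an element $a$ with $\chi(a)=1$. The system

$$\xi_j-\xi_{j+1}-\eta_{j+1}-\zeta_{j+1}=a,\qquad\eta_j-\xi_j=0,\qquad\zeta_j-\xi_j=0\qquad(j\ge0)$$

has the form (4), and its finite subsystems are solvable. Applying $\chi$ to a solution of the whole system would solve (3). So (S$_P$) fails by Lemma 5.

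(b) Every endomorphism of $G$ is induced by a self-map of $P$, so necessity follows from Lemma 5.

Conversely, let $G$ be algebraically compact over $\operatorname{End}(G)$, and let $(Y,\Gamma)$ be as in (S$_P$). The polytopes are $(n-1)$-connected, so there is a carried map $g$ on the $n$-skeleton of $\langle Y\rangle$. Orient the simplexes. For each $(n+1)$-simplex $\tau$, let $c_\tau\in H_n(\Gamma_\tau)\cong\pi_n(\Gamma_\tau)$ be the class of $g$ on $\partial\Delta_\tau$.

We may alter $g$ inside each $n$-simplex $\sigma$ by any class $\xi_\sigma\in H_n(\Gamma_\sigma)$. The altered map has a carried extension over $\Delta_\tau$ if and only if

$$c_\tau+\sum_{\sigma\subset\tau}[\tau:\sigma]\,\iota_{\sigma\tau}(\xi_\sigma)=0.\tag{5}$$

Here $[\tau:\sigma]$ is the incidence number, and $\iota_{\sigma\tau}$ is induced by the inclusion $\Gamma_\sigma\subset\Gamma_\tau$. Discard the unknowns and equations that belong to trivial groups, and identify the other groups with $G$. Then (5) is a linear system over $\operatorname{End}(G)$.

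A finite subsystem involves only faces of some $A\in\langle Y\rangle$. Since the polytopes are $(n-1)$-connected, $\phi_A$ and $g$ are homotopic through carried maps on the $(n-1)$-skeleton of $\Delta_A$. By Lemma 1 we may assume that they agree there. Their difference classes on the $n$-faces then solve the subsystem.

So (5) is solvable, and there is a carried map on the $(n+1)$-skeleton of $\langle Y\rangle$. It extends to all of $|\langle Y\rangle|$ because the higher homotopy groups of the polytopes vanish. Its restrictions to the $\Delta_A$ satisfy the conclusion of Lemma 2 with $k=\infty$. The proof of Theorem 1 now gives (S$_P$). ∎

For example, (S$_P$) holds for $P=K(\mathbb Q,n)$. It fails for $P=K(\mathbb Z,n)$ and for $P=S^n$, $n\ge1$.

## 5. LOCALLY COMPACT SPACES, POLYHEDRA, AND CONVEX SETS

In this section $0\le k<\infty$. We describe the domains of Theorem 2 within some familiar classes.

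**THEOREM 5.** *A locally compact $\sigma$-compact space $X$ is $k$-superparacompact if and only if the following holds. For every compact $C\subset X$ and every open cover $\mathcal U$ of $X$, there is a relatively compact open set $W\supset C$ whose boundary has a finite relatively open cover that refines $\mathcal U$ and has no point in more than $k$ members.*

*Proof.* Let $X$ be $k$-superparacompact. Refine $\mathcal U$ by a locally finite cover $\{V_i\}$ of relatively compact open sets whose nerve $K$ has only finite $k$-components. Then $K$ is locally finite. Let $\lambda=(\lambda_i)\colon X\to|K|$ come from a subordinate partition of unity.

Let $M_0$ be the finite subcomplex generated by the simplexes having a vertex $i$ with $V_i\cap C\ne\emptyset$. Add to it, with their faces, all simplexes that determine a $k$-component meeting $M_0$. The result is a finite subcomplex $M$. If $\sigma\in M$ has more than $k$ vertices, then every simplex of $K$ containing $\sigma$ belongs to $M$.

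The open set $W=\lambda^{-1}(\operatorname{Int}|M|)$ contains $C$ and is relatively compact. If $x$ is on its boundary, then $\lambda(x)\in|M|\setminus\operatorname{Int}|M|$. So $\operatorname{supp}\lambda(x)$ has at most $k$ vertices, and the sets $\{\lambda_i>0\}$ give the required cover.

For the converse we verify Theorem 2(b). Let $F$ be a $\Phi$-map into a $k$-finite space, with $\{U_y\}$ as in (1) and the $\phi_A$ as in Lemma 2. Choose sets $W_1,W_2,\dots$ as in the condition for $\mathcal U=\{U_y\}$, with $\overline{W_n}\subset W_{n+1}$ and union $X$. Their boundaries form a discrete family, with closed union $B$.

Write each member of the covers of these boundaries as $V\cap B$, where $V$ is open and lies in some $U_y$. Together with the sets $U_y\setminus B$, these sets $V$ form an open refinement of $\mathcal U$. Each point of $B$ lies in at most $k$ of its members. A subordinate locally finite partition of unity therefore gives a continuous $\mu\colon X\to|\langle Y\rangle|$ such that $x\in U_y$ for all $y\in\operatorname{supp}\mu(x)$, and $\operatorname{supp}\mu(x)$ has at most $k$ points when $x\in B$.

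Put $W_0=\emptyset$ and $Z_n=\overline{W_n}\setminus W_{n-1}$. By compactness, $\mu(Z_n)\subset\Delta_{A_n}$ for some $A_n$. Define $f=\phi_{A_n}\circ\mu$ on $Z_n$. The $Z_n$ form a locally finite closed cover and overlap only in $B$, where the definitions agree. So $f$ is continuous, and it is a selection of $F$ by (1). ∎

*Remark.* The smallness condition on the boundary is the one that Alexandroff [1] used for partitions in his strengthening of the notion of a Cantor manifold.

**THEOREM 6.** (a) *A space containing a closed copy of the polyhedron of a $k$-gallery is not $k$-superparacompact.*

(b) *For a locally finite complex $K$, the space $|K|$ is $k$-superparacompact if and only if all $k$-components of $K$ are finite.*

*Proof.* (a) For $k\ge1$, the structure in Theorem 3 is $k$-finite, so the claim follows from Theorem 1. For $k=0$, a gallery is connected and noncompact, so Corollary 1 applies.

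(b) Necessity follows from (a) and Lemma 4. For sufficiency, given an open cover, take a subdivision $K'$ whose open vertex stars refine it. These stars form a locally finite cover with nerve $K'$.

For a $k$-simplex of $K'$, the smallest simplex of $K$ containing it has dimension at least $k$, and so determines a $k$-component of $K$. Adjacent $k$-simplexes of $K'$ lie in a common simplex of $K$ and determine the same component. Hence each $k$-component of $K'$ lies in the subdivision of a finite subcomplex of $K$, and is finite. ∎

**COROLLARY 4.** *Let $X$ be a connected triangulable manifold or a convex subset of a metrizable locally convex space. Then the conditions of Theorem 2 hold for a finite $k$ if and only if $X$ is compact or $\dim X\le k$.*

*Proof.* Sufficiency was noted in Section 1. Let $X$ be noncompact with $\dim X>k$. By Theorem 6(a), it suffices to find a closed $k$-gallery in $X$. For manifolds, use Lemma 4.

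Suppose that $X$ is convex and finite dimensional. If some point $p$ lies in $\overline X\setminus X$, take a $k$-simplex $T$ in the relative interior of $X$ whose affine hull misses $p$, and form $\operatorname{co}(T\cup\{p\})\setminus\{p\}$. Otherwise $X$ is closed and has a recession direction $v\ne0$. In that case take a $k$-simplex $T\subset X$ not parallel to $v$, and form $T+[0,\infty)v$. Either set is closed in $X$ and homeomorphic to $T\times[0,\infty)$, so Lemma 4 applies.

Suppose that $X$ is convex and infinite dimensional. Use a compatible metric $d$ with convex balls. Klee's theorem gives a closed embedding $r\colon[0,\infty)\to X$. Choose $t_n\uparrow\infty$ with $d(r(t_n),r(t_{n+1}))\to0$. Then choose, inductively, affinely independent points $x_n\in X$ with $d(x_n,r(t_n))<2^{-n}$.

The simplexes $\operatorname{co}\{x_n,\dots,x_{n+k+1}\}$ lie in balls about $r(t_n)$ whose radii tend to $0$. Since $(r(t_n))$ has no cluster point in $X$, they form a locally finite family in $X$. Their union is a closed copy of the gallery with $\tau_n=\{n,\dots,n+k+1\}$ and $\sigma_n=\{n,\dots,n+k\}$. ∎

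*Remark.* The space $\mathbb R^d$ is $k$-superparacompact exactly when $d\le k$, so the classes in Theorem 2 are pairwise distinct. In particular, the conclusion of Theorem 0 can fail on the line. If points are $G$-convex, it always holds on the line but can still fail on the plane.
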